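# LOOKAHEAD ACCELERATES NONEXPANSIVE OPTIMIZERS TO THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lookahead runs a base optimizer for several steps and then moves part of the way back. Its general convergence guarantees match those of the base optimizer but do not improve on them. We prove that, with inner loops of random and shrinking length, Lookahead drives the residual of every nonexpansive base optimizer to zero at the optimal rate $\mathcal O(1/K)$ in $K$ steps. The base optimizer alone has worst-case rate $\Omega(1/\sqrt K)$, even with learning-rate decay and weight averaging. The fast and slow models synchronize only $\mathcal O(\log K)$ times, and this many synchronizations are necessary. With inner loops of length at most $\tau$, the best rate is $\Theta(1/\sqrt{\tau K})$. Under noise, Lookahead lowers the sample complexity from $\epsilon^{-4}$ to the near-optimal $\tilde{\mathcal O}(\epsilon^{-2})$. A deterministic schedule attains $\tilde{\mathcal O}(1/K)$ in every normed space.

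***Index Terms***— Lookahead optimizer, acceleration, nonexpansive maps, stochastic min-max optimization.

## 1. INTRODUCTION

Training a model usually means finding a zero of a vector field $F:\mathbb R^d\to\mathbb R^d$. In supervised learning $F$ is the gradient of a loss. In adversarial or constrained training it stacks the gradients of several players. The basic method is the stochastic gradient (SGD) update

$$x_{k+1}=x_k-\gamma_k\, g(x_k;\xi_k), \tag{1}$$

where the samples $\xi_k$ are independent and

$$\mathbb E_\xi[g(x;\xi)]=F(x),\qquad \mathbb E_\xi\|g(x;\xi)-F(x)\|^2\le\sigma^2. \tag{2}$$

Lookahead [1] is a wrapper for (1), or for any other base optimizer. Wang, Tantia, Ballas and Rabbat [2] modeled it as two agents that communicate periodically. They proved that it finds stationary points of smooth non-convex functions at the same rate as SGD. No method has a better rate on that class [3]. This leaves open whether there is a broad class on which the wrapper improves the rate of the optimizer inside it.

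Existing evidence points to base optimizers that oscillate. Lookahead helps under-damped momentum on quadratics [1], and it stabilizes adversarial training [4]. A natural model of an optimizer that is stable but free to oscillate is an update map $T$ that is *nonexpansive*:

$$\|Tx-Ty\|\le\|x-y\|\quad\text{for all }x,y. \tag{3}$$

On convex problems, and in suitable variables and inner products, this covers proximal methods, ADMM, the primal-dual hybrid gradient method and many decentralized methods [5]. In the maximum norm it covers value iteration. Progress is measured by the residual $\|x-Tx\|$.

The closest analysis is that of Pethick et al. [6]; see also [7]. It treats Lookahead with $\tau$ inner steps as a Krasnosel'skiĭ–Mann iteration for $T^\tau$. Such iterations have rate $1/\sqrt K$, and no choice of their averaging weights improves it [8, 9]. The optimal rate $1/K$ [10] is attained by Halpern's anchoring [11, 12, 13] and by inertia [14], both of which have near-optimal stochastic versions [15, 16, 17]. These methods alter every step of the base optimizer. Restarting from the average of all iterates is also known to accelerate primal-dual methods under a sharpness condition [18].

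We show that Lookahead itself attains the optimal rate, provided that the length of its inner loop varies. If the initial point is within distance $D$ of a fixed point, then after $K$ base steps the last slow model satisfies

$$\mathbb E\|z-Tz\|^2=\mathcal O\!\left(D^2/K^2\right).$$

The two-agent model of [2] shows what is gained over earlier optimal methods. In that model, Halpern's iteration needs $K$ communications between the agents. Lookahead needs $\mathcal O(\log K)$, and we prove a matching lower bound.

## 2. LOOKAHEAD WITH SHRINKING INNER LOOPS

Algorithm 1 is the method of [1], with parameters that may change between rounds. The vector $x$ holds the whole state of the base optimizer. Iterations with varying powers of a map appear in Schu [19], who used increasing powers to handle maps that are only asymptotically nonexpansive.

> **Algorithm 1: Lookahead with a schedule**
>
> **Input:** slow model $z=z_0$; base optimizer; list of pairs $(\tau,\alpha)$ with $\alpha\in(0,1]$.
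>
> **For** each pair $(\tau,\alpha)$ in the list:
> 1. Set the fast model $x\leftarrow z$.
> 2. Apply $\tau$ steps of the base optimizer to $x$.
> 3. Synchronize: $z\leftarrow z+\alpha(x-z)$.
>
> **Return** $z$.

**The random schedule.** Fix $0<\epsilon\le D$. Put $b_t=2D(7/8)^t$, and let $R$ be the least integer with $b_R\le\epsilon/2$. Thus $R\le\lceil 8\ln(4D/\epsilon)\rceil$. For $0\le t<R$, define

$$w_t=10\min\{R,\;32(32/31)^t\},\qquad H_t=\lceil w_tb_t/\epsilon\rceil,\qquad W_t=\lceil w_t^3b_t/\epsilon\rceil. \tag{4}$$

Cycle $t$ draws $i$ uniformly from $\{0,\dots,W_t-1\}$ and $s$ uniformly from $\{1,\dots,H_t\}$, independently of each other and of everything else. It runs the round $(i,1)$ followed by the round $(s,\tfrac12)$. We write $z_t$ for the slow model after $t$ cycles. If the base optimizer applies $T$ exactly, cycle $t$ returns

$$z_t'=\tfrac12\left(T^iz_t+T^{i+s}z_t\right). \tag{5}$$

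The schedule depends only on $D/\epsilon$ and can be drawn in advance. Cycle $t$ takes at most $N_t=W_t+H_t$ steps. Since $w_t\ge10$, $b_t>\epsilon/2$ and $(32/31)^3(7/8)<1$, there is a universal constant $C_0$ such that

$$\sum_{t<R}\frac1{w_t}\le\frac15,\qquad N_t\le\frac{2w_t^3b_t}{\epsilon},\qquad \sum_{t<R}N_t\le\frac{C_0D}{\epsilon}. \tag{6}$$

**The halving schedule.** Fix an integer $J\ge1$. For $j=J-1,\dots,0$, in that order, run $J2^{J-j}$ rounds with

$$\tau=2^j,\qquad \alpha=1-2^{j-J}. \tag{7}$$

This schedule is deterministic and takes $J^22^J$ steps.

## 3. CONVERGENCE ANALYSIS

The linear case explains why the lengths should vary. A fixed length $\tau\ge2$ does not damp a rotation by $2\pi/\tau$ at all. In contrast, a linear map $T$ satisfies

$$\prod_{j=0}^{J-1}\frac{I+T^{2^j}}2=\frac1{2^J}\sum_{k=0}^{2^J-1}T^k .$$

So $J$ rounds reproduce the average of $2^J$ iterates, whose residual is $\mathcal O(2^{-J})$. For nonlinear $T$ this identity fails, and Theorem 4 shows that the average of the iterates can itself be slow.

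Our proof bounds the displacement $\|T^hz-z\|$ by $rh+b$ for all horizons $h$ at once. Here $r$ measures drift and $b$ measures oscillation. Each cycle shrinks $b$ by a constant factor and adds a summable amount to $r$. The first round of a cycle makes $T^h$ nearly affine on the segment that the second round averages. This near-affinity is the mechanism of Baillon's ergodic theorem [20], and we quantify it with an inequality of Zarantonello [21]. The coarse-to-fine order is similar to that of recursive regularization [22], although we add no regularizer.

For lower bounds we use the two-agent form of [2], with arbitrary mixing:

$$[x_{k+1},\,z_{k+1}]=\big[x_k-\gamma_k(x_k-Tx_k),\;z_k\big]P_k,\qquad x_0=z_0. \tag{8}$$

Here $k$ counts base steps, $\gamma_k\in[0,1]$, and $P_k$ is a $2\times2$ column-stochastic matrix. A step with $P_k\ne I$ is a synchronization. Lookahead synchronizes with $P_k=[\alpha,1-\alpha]^\top\mathbf 1^\top$, and Halpern's iteration is also of the form (8). Taking $P_k=I$ throughout gives the base optimizer with a learning-rate schedule.

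### 3.1. Main Results

Norms come from an inner product, except in Theorem 3. We write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. All hidden constants are universal. Proofs are in Section 3.2.

In the first theorem, a call to the base optimizer at $x$ returns an unbiased estimate of $Tx$ with variance at most $\sigma^2$. A step with batch size $B$ averages $B$ independent calls.

**Theorem 1** (Optimal acceleration). *Let $T$ be nonexpansive, with a fixed point within distance $D$ of $z_0$. Run the random schedule with batch size $B_t=1+\lfloor1024\sigma^2N_t/b_t^2\rfloor$ in cycle $t$. Then*

$$\|z_R-Tz_R\|_{\rm rms}\le\epsilon .$$

*The run uses at most $2\lceil8\ln(4D/\epsilon)\rceil$ synchronizations, and the number of calls is*

$$\mathcal O\!\left(\frac D\epsilon+\frac{\sigma^2}{\epsilon^2}\ln^7\frac{4D}\epsilon\right).$$

The first term is optimal among methods that move in the span of the observed residuals [10]. The second is optimal up to logarithms [23]. The inertial method of [16] has a smaller logarithmic factor, $\ln^2$, but intervenes at every step.

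In the bound of [2], a longer inner loop only increases the error. Here it divides the number of steps by $\tau$, until the optimal rate is reached.

**Corollary 1** (Bounded inner loops). *In the setting of Theorem 1, let $\sigma=0$ and $1\le\tau\le K$. There is a random schedule with at most $K$ steps, and inner loops of length at most $\tau$, whose output satisfies $\|z-Tz\|_{\rm rms}=\mathcal O(D/\sqrt{\tau K})$.*

Next, suppose that $F$ is monotone, meaning $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. This includes all convex-concave games. Neither SGD nor extragradient need be nonexpansive on such problems, but the analysis extends to both.

**Theorem 2** (Stochastic gradient base optimizers). *Let $F$ be monotone and $L$-Lipschitz, with a zero within distance $D$ of $z_0$, and assume (2). Let $0<\epsilon\le LD$ and $\Lambda=\ln(4LD/\epsilon)$. With a schedule drawn in advance and $\mathcal O(\Lambda)$ synchronizations, Lookahead returns $z$ with $\|F(z)\|_{\rm rms}\le\epsilon$. The number of samples is:*

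*(a) $\mathcal O\big((L^2D^2+\sigma^2\Lambda^7)/\epsilon^2\big)$ if the base optimizer is (1), with one sample per step and a learning rate that is constant in each inner loop;*

*(b) $\mathcal O\big(LD/\epsilon+\sigma^2\Lambda^7/\epsilon^2\big)$ if the base optimizer is mini-batch extragradient with learning rate $2^{-13}/L$.*

Part (a) has the base optimizer and noise model of [2], and gives $\mathbb E\|F(z)\|^2=\tilde{\mathcal O}(1/K)$. Without Lookahead, (1) with positive learning rates fails to converge even on bilinear games. For comparison with (b), the last iterate of extragradient needs order $L^2D^2/\epsilon^2$ steps even without noise [24].

At the price of logarithmic factors and more synchronizations, neither randomness nor an inner product is needed.

**Theorem 3** (Arbitrary norms). *Let $T$ be nonexpansive on a normed space, with a fixed point within distance $D$ of $z_0$. After the $K=J^22^J$ exact steps of the halving schedule,*

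$$\|z-Tz\|\le\frac{(4J+2)D}{2^J}\le\frac{6D\log_2^3K}{K}.$$

The last theorem shows that feedback from the slow model, long inner loops and logarithmically many synchronizations are all necessary.

**Theorem 4** (Lower bounds). *Let $K\ge1$ and $D>0$. In each part, $T$ is nonexpansive and has a fixed point within distance $D$ of $x_0$.*

*(a) There is a map $T$ on $\mathbb R^3$ with the following property. If $P_k=I$ for all $k$ in (8), then for any $\gamma_k\in[0,1]$, every point in the affine hull of $x_0,\dots,x_K$ has residual at least $D/(9\sqrt K)$.*

*(b) Let $P_k=I$, and fix learning rates $\gamma_k\in[0,1]$ and batch sizes $B_k$ with $\sum_kB_k=n$. For some plane rotation $T$, with independent additive noise of variance $\sigma^2$ in each call,*

$$\mathbb E\|x_K-Tx_K\|^2\ge\tfrac12\min\{D^2,\ \sigma D/\sqrt n\}.$$

*(c) Consider $K$ steps of (8) with at most $Q$ synchronizations. The parameters may be random but do not depend on $T$. Let $y$ be the final model of a specified agent. For some plane rotation $T$,*

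$$\|y-Ty\|_{\rm rms}\ge D\max\left\{\frac1{K+1},\ \frac{2^{-Q}}{6\sqrt K}\right\}.$$

*For Lookahead with inner loops of length at most $\tau$, the lower bound $D/(6\sqrt{\tau K})$ also holds.*

By (a), no averaging of the base trajectory after the fact can replace Lookahead. By (b), the last iterate of the base optimizer needs $\Omega(\sigma^2D^2/\epsilon^4)$ samples when $\epsilon\le D/2$. By (c), the rate $\mathcal O(1/K)$ requires $Q\ge\frac12\log_2K-\mathcal O(1)$, and Corollary 1 is tight for every $\tau$.

### 3.2. Proofs of Main Theorems

We will use the identity

$$\left\|q-\tfrac{a+c}2\right\|^2=\tfrac12\|q-a\|^2+\tfrac12\|q-c\|^2-\tfrac14\|a-c\|^2. \tag{9}$$

**Lemma 1** (One cycle). *Let $T$ be nonexpansive, $r\ge0$ and $b>0$. Let $z$ be a random point with $\|T^hz-z\|_{\rm rms}\le rh+b$ for all integers $h\ge1$. Let $i$ and $s$ be uniform on $\{0,\dots,W-1\}$ and $\{1,\dots,H\}$, with $z,i,s$ independent. Then $z'=\frac12(T^iz+T^{i+s}z)$ satisfies, for all $h\ge1$,*

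$$\|T^hz'-z'\|_{\rm rms}\le\left(r+\frac b{4H}+\frac{(rH+b)^2}{Wb}\right)h+\frac{13}{16}b .$$

*Proof.* Fix $h$. Put $x_j=T^jz$ and $\Delta_j=x_{j+h}-x_j$. Then

$$T^hz'-z'=\tfrac12(\Delta_i+\Delta_{i+s})+e,\qquad e=T^hz'-\tfrac12(x_{i+h}+x_{i+s+h}). \tag{10}$$

We first bound $e$. Let $d_j=\|x_{j+s}-x_j\|^2$, which is nonincreasing in $j$. By (3), the point $T^hz'$ is within $\frac12\sqrt{d_i}$ of both $x_{i+h}$ and $x_{i+s+h}$. Hence (9) gives $\|e\|^2\le\frac14(d_i-d_{i+h})$. For fixed $z$ and $s$,

$$\sum_{i=0}^{W-1}(d_i-d_{i+h})=\sum_{j=0}^{h-1}(d_j-d_{j+W})\le hd_0 .$$

Since $\mathbb E d_0\le(rH+b)^2$, the AM–GM inequality gives

$$\|e\|_{\rm rms}\le\frac{rH+b}2\sqrt{\frac hW}\le\frac b{16}+\frac{(rH+b)^2}{Wb}\,h. \tag{11}$$

For the other term in (10), note that $\|\Delta_j\|\le\|\Delta_0\|$ and

$$\sum_{s=1}^H\Delta_{i+s}=\sum_{j=1}^h(x_{i+j+H}-x_{i+j}).$$

The right side has norm at most $h\|T^Hz-z\|$. Put $U=rh+b$ and $V=(h/H)(rH+b)$. Averaging over $s$ first and then applying Cauchy–Schwarz gives $\mathbb E\langle\Delta_i,\Delta_{i+s}\rangle\le UV$. Therefore

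$$\left\|\tfrac12(\Delta_i+\Delta_{i+s})\right\|_{\rm rms}\le\sqrt{U\cdot\tfrac{U+V}2}\le\frac{3U+V}4=\left(r+\frac b{4H}\right)h+\frac34b. \tag{12}$$

Adding (11) and (12) proves the lemma. ∎

For the random schedule, set $r_t=\frac\epsilon4+\frac{5\epsilon}4\sum_{j<t}1/w_j$. By (6), $r_t\le\epsilon/2$ for $t\le R$. Call $z_t$ *good* if

$$\|T^hz_t-z_t\|_{\rm rms}\le r_th+b_t\quad\text{for all }h\ge1. \tag{13}$$

If a fixed point lies within distance $D$ of $z_0$, then $\|T^hz_0-z_0\|\le2D$, so $z_0$ is good. If $z_R$ is good, then taking $h=1$ gives $\|z_R-Tz_R\|_{\rm rms}\le\epsilon$.

**Lemma 2** (Inexact cycles). *Let $t<R$ and define $z_t'$ by (5). If $z_t$ is good and $\|z_{t+1}-z_t'\|_{\rm rms}\le b_t/32$, then $z_{t+1}$ is good.*

*Proof.* Using $r_t\le\epsilon/2<b_t$ and $w_t\ge10$, we have

$$r_tH_t+b_t\le\tfrac12w_tb_t+2b_t\le w_tb_t .$$

So the slope in Lemma 1 is at most $r_t+\epsilon/(4w_t)+\epsilon/w_t=r_{t+1}$. The map $T^h-I$ is 2-Lipschitz, so replacing $z_t'$ by $z_{t+1}$ adds at most $b_t/16$. The constant term becomes $\frac78b_t=b_{t+1}$. ∎

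In the applications below, we regard the base trajectory from $z_t$ as generated for the maximal length of the cycle, independently of $(i,s)$. If $\hat x_j$ is its approximation to $T^jz_t$, the error condition of Lemma 2 follows from

$$\mathbb E\|\hat x_j-T^jz_t\|^2\le b_t^2/1024\quad\text{for all }j\le N_t. \tag{14}$$

We also record a consequence of (6) and $w_t\le10R$:

$$\sum_{t<R}N_t^2/b_t^2=\mathcal O(R^7/\epsilon^2). \tag{15}$$

**Proof of Theorem 1.** The noise is conditionally centered and $T$ is nonexpansive. Hence each step increases $\mathbb E\|\hat x_j-T^jz_t\|^2$ by at most $\sigma^2/B_t$. The choice of $B_t$ gives (14), so $z_R$ is good by induction. The number of calls is at most

$$\sum_tN_tB_t\le\sum_tN_t+1024\sigma^2\sum_tN_t^2/b_t^2 .$$

Now apply (6) and (15). Each cycle synchronizes at most twice. ∎

**Proof of Corollary 1.** Let $n=\lfloor K/\tau\rfloor$ and $\beta=2D/\sqrt n$. First run rounds with $\alpha=\frac12$ and independent lengths $s$ uniform on $\{1,\dots,\tau\}$. By (9), a round started at $z$ lowers the squared distance to the fixed point by at least $\frac14\|T^sz-z\|^2$.

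Stop after an independent number of rounds, uniform on $\{0,\dots,n-1\}$. Call the result $z$, and put $u(h)=\|T^hz-z\|_{\rm rms}$. Telescoping gives $\frac1\tau\sum_{s=1}^\tau u(s)^2\le\beta^2$, and hence $\sum_{s=1}^\tau u(s)\le\tau\beta$.

By (3), $u$ is subadditive and $u(h)\le u(s)+u(s+h)$. For $h\le\lceil\tau/2\rceil$, average the latter inequality over $s=0,\dots,\tau-h$. There are at least $\tau/2$ such values, so $u(h)\le4\beta$. Subadditivity then gives

$$u(h)\le8\beta h/\tau+4\beta\quad\text{for all }h\ge1. \tag{16}$$

Set $\epsilon=\max\{32,2C_0\}\,\beta/\tau$. If $\epsilon>2\beta$, then $u(1)\le4\beta<2\epsilon$ and we stop. Otherwise, run the random schedule from $z$ with $2\beta$ in place of $D$. By (16) its starting point is good, so Lemma 2 bounds the final residual by $\epsilon$. By (6), this phase takes at most $\tau$ steps in total. The whole run takes at most $n\tau\le K$ steps, and $\epsilon=\mathcal O(D/\sqrt{\tau K})$. ∎

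**Proof of Theorem 2.** Dividing $F$, $\sigma$ and $\epsilon$ by $L$, we may assume $L=1$. It suffices to obtain $\|F(z)\|_{\rm rms}=\mathcal O(\epsilon)$, since shrinking $\epsilon$ by a constant factor only changes the hidden constants.

*Part (a).* Let $T$ be the time-$\frac12$ map of the flow $\dot u=-F(u)$. Monotonicity makes the flow nonexpansive. Comparing a trajectory with its time shifts shows that its speed is nonincreasing. Since $F$ is 1-Lipschitz, a trajectory started at $z$ therefore satisfies

$$\|u(\theta+\gamma)-u(\theta)+\gamma F(u(\theta))\|\le\tfrac12\gamma^2\|F(z)\|\quad\text{for }\theta,\gamma\ge0. \tag{17}$$

Taking $\theta=0$ and $\gamma=\frac12$ gives $\|F(z)\|\le3\|z-Tz\|$. It is thus enough to show that $z_R$ is good.

In cycle $t$, replace each application of $T$ by $m$ steps of (1), where

$$m=\left\lceil N_t\max\{2^8,\;2^{12}\sigma^2/b_t^2\}\right\rceil,\qquad\gamma=\frac1{2m}.$$

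Put $n=mN_t$ and $q=n\gamma^2=N_t/(4m)$. Then $q\le2^{-10}$ and $q\sigma^2\le2^{-14}b_t^2$.

Suppose $z_t$ is good, so that $\|F(z_t)\|_{\rm rms}\le3(\epsilon/2+b_t)\le6b_t$. Start both SGD and the flow at $z_t$, and let $E_k=\|x_k-u(k\gamma)\|_{\rm rms}$. The map $I-\gamma F$ is $\sqrt{1+\gamma^2}$-Lipschitz. By (2), (17) and Young's inequality,

$$\begin{aligned}E_{k+1}^2&\le\left(\sqrt{1+\gamma^2}\,E_k+3\gamma^2b_t\right)^2+\gamma^2\sigma^2\\&\le(1+\tfrac1n)(1+\gamma^2)E_k^2+18n\gamma^4b_t^2+\gamma^2\sigma^2 .\end{aligned}$$

Since $E_0=0$ and $e^{1+q}\le8$, for $k\le n$ we get

$$E_k^2\le8(18q^2b_t^2+q\sigma^2)\le b_t^2/1024 .$$

This is (14), so $z_R$ is good by induction. The number of samples is $\mathcal O\big(\sum_tN_t^2(1+\sigma^2/b_t^2)\big)$, and (6) and (15) give the stated bound.

*Part (b).* Let $\gamma=2^{-13}$, $G=\gamma F$ and $T=(I+G)^{-1}$. The map $T$ is well defined because $G$ is a contraction. It satisfies $u-Tu=G(Tu)$, so monotonicity gives

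$$\|Tu-Tp\|^2+\|(u-Tu)-(p-Tp)\|^2\le\|u-p\|^2. \tag{18}$$

*Step 1: one extragradient step.* With batch size $B$, the step is

$$y=x-G(x)-\nu,\qquad x^+=x-G(y)-\nu',$$

where $\nu,\nu'$ are conditionally centered and have variance at most $\gamma^2\sigma^2/B$. Let $u$ be determined before the step. Put $\bar x=x-G(y)$ and $d=G(y)-G(Tu)$. Then $x-u=(\bar x-Tu)+d$ and $\langle d,y-Tu\rangle\ge0$. Expanding the square,

$$\begin{aligned}\|\bar x-Tu\|^2&\le\|x-u\|^2-\|d\|^2+2\|d\|\,\|\bar x-y\|\\&\le\|x-u\|^2-\tfrac12\|d\|^2+2\|\bar x-y\|^2 .\end{aligned}$$

We have $\bar x-y=G(x)-G(y)+\nu$ and $\|x-y\|\le\|G(y)\|+\|\bar x-y\|$. Since $G$ is $\gamma$-Lipschitz and $\gamma\le\frac12$,

$$\|\bar x-y\|\le2\big(\gamma\|G(y)\|+\|\nu\|\big)\le2\big(\gamma\|d\|+\gamma\|u-Tu\|+\|\nu\|\big).$$

Using $24\gamma^2\le\frac14$ and adding the variance of $\nu'$, we obtain

$$\mathbb E\|x^+-Tu\|^2+\tfrac14\mathbb E\|d\|^2\le\mathbb E\|x-u\|^2+24\gamma^2\,\mathbb E\|u-Tu\|^2+\frac{25\gamma^2\sigma^2}B. \tag{19}$$

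*Step 2: a good point is near a point of small residual.* This is a discrete form of a resolvent estimate from semigroup theory; see [25]. Let $z_t$ be good with $t<R$, and put $\lambda=\lceil b_t/\epsilon\rceil$. By the contraction principle there is a unique $p$ with $(1+\lambda)p=z_t+\lambda Tp$. The points $u_j=T^jz_t$ satisfy

$$(1+\lambda)\|u_j-p\|\le\|u_j-z_t\|+\lambda\|u_{j-1}-p\| .$$

Sum over $j=1,\dots,2\lambda$ and use $\|u_j-p\|\ge\|z_t-p\|-\|u_j-z_t\|$. This gives $\lambda\|z_t-p\|\le2\sum_{j=1}^{2\lambda}\|u_j-z_t\|$. By (13) and $p-Tp=(z_t-p)/\lambda$,

$$\|z_t-p\|_{\rm rms}\le4(\epsilon\lambda+b_t)\le16b_t,\qquad\|p-Tp\|_{\rm rms}\le16\epsilon. \tag{20}$$

*Step 3: the cycles.* Let $M=2(10R)^3$. Run the random schedule with extragradient steps and the batch sizes of Theorem 1, for as long as $b_t\ge M\epsilon$. In these cycles $N_t\epsilon^2\le b_t^2$, by (6).

Suppose $z_t$ is good. Telescope (18) along the orbits of $z_t$ and $p$, and note that residuals do not increase along an orbit. By (20),

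$$\sum_{j<N_t}\mathbb E\|u_j-Tu_j\|^2\le2\,\mathbb E\|z_t-p\|^2+2N_t\,\mathbb E\|p-Tp\|^2\le1024\,b_t^2 .$$

Summing (19) with $u=u_j$ now bounds the mean squared tracking error by $25\cdot1024\,\gamma^2b_t^2\le b_t^2/1024$. So (14) holds and $z_{t+1}$ is good.

*Step 4: the last round.* Let $t$ be the first index with $b_t<M\epsilon$. Then $t<R$, because $b_{R-1}\le4\epsilon/7$, and $z_t$ is good. Run one more round with $\alpha=1$, batch size $1+\lfloor\sigma^2/\epsilon^2\rfloor$, and an independent length uniform on $\{0,\dots,M^2-1\}$.

Take $p$ from (20), and sum (19) with $u=T^jp$ over $j<M^2$. The average of $\mathbb E\|d_j\|^2$ is $\mathcal O(b_t^2/M^2+\epsilon^2)=\mathcal O(\epsilon^2)$. Moreover,

$$\|G(y_j)\|\le\|d_j\|+\|p-Tp\|,\qquad\|G(x_j)\|\le2\|G(y_j)\|+\|\nu_j\| .$$

Since $\gamma$ is a universal constant, the output satisfies $\|F(z)\|_{\rm rms}=\mathcal O(\epsilon)$. This round uses $\mathcal O(R^6(1+\sigma^2/\epsilon^2))$ samples, and $R^6=\mathcal O(D/\epsilon)$. The earlier cycles use at most twice the count in Theorem 1. ∎

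**Proof of Theorem 3.** We first prove a halving inequality. It is a quantitative two-step version of an asymptotic identity for averaged maps due to Baillon, Bruck and Reich [26]. Let $U$ be nonexpansive, $\lambda\in(0,1)$, $V=\lambda I+(1-\lambda)U$ and $v_k=V^kv_0$. We claim that

$$\|Uv_n-v_n\|\le\tfrac12\|U^2v_0-v_0\|+\left(\lambda+e^{-2\lambda n}\right)\|Uv_0-v_0\|. \tag{21}$$

Put $d_k=v_{k+1}-v_k=(1-\lambda)(Uv_k-v_k)$ and $\beta=\|v_2-v_0\|$. Since $V$ is nonexpansive, $\|d_k+d_{k+1}\|\le\beta$. The definition of $V$ gives

$$(1+\lambda)d_{k+1}=\lambda(d_k+d_{k+1})+(1-\lambda)(Uv_{k+1}-Uv_k).$$

Taking norms and rearranging,

$$\|d_{k+1}\|-\frac\beta2\le\frac{1-\lambda}{1+\lambda}\left(\|d_k\|-\frac\beta2\right).$$

Hence $\|d_n\|\le\beta/2+e^{-2\lambda n}\|d_0\|$.

Next, $v_2-v_0=\lambda d_0+(1-\lambda)(Uv_1-v_0)$ and $\|Uv_1-U^2v_0\|\le\lambda\|Uv_0-v_0\|$. Therefore

$$\beta\le(1-\lambda)\left(\|U^2v_0-v_0\|+2\lambda\|Uv_0-v_0\|\right).$$

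Substituting and dividing by $1-\lambda$ proves (21).

Let $\delta_j=\|T^{2^j}z-z\|$ at the end of stage $j$, and let $\delta_J=\|T^{2^J}z_0-z_0\|$. All iterates stay within distance $D$ of the fixed point, so every displacement is at most $2D$. Apply (21) with $U=T^{2^j}$, $\lambda=2^{j-J}$ and $n=J2^{J-j}$. Then $e^{-2\lambda n}=e^{-2J}\le\lambda$, and so

$$2^{-j}\delta_j\le2^{-(j+1)}\delta_{j+1}+4D\,2^{-J}.$$

Summing over $j$ and using $\delta_J\le2D$ gives $\delta_0\le(4J+2)D2^{-J}$. The second bound follows from $J\le\log_2K$. ∎

**Proof of Theorem 4.** Identify the plane with $\mathbb C$.

*Part (a).* Let $a=1/(2K)$ and $\zeta=1-a+\mathrm i\sqrt a$. On $\mathbb C\times\mathbb R$, define

$$T(y,v)=\left(\zeta y,\ \sqrt{a/2}\,\max\{\tfrac12-|y|,0\}\right),\qquad x_0=(1,0).$$

Since $|\zeta|^2+a/2=1-a/2+a^2\le1$, the map is nonexpansive. Its fixed point $(0,\frac12\sqrt{a/2})$ is within distance $9/8$ of $x_0$.

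Each step multiplies $y$ by $1-\gamma_k+\gamma_k\zeta$, whose real part is at least $1-a$. So $|y_k|\ge\frac12$ for $k\le K$, and these iterates all lie in the plane $v=0$. Every point of that plane has residual at least

$$\sqrt{a/2}\,\max\{|y|,\tfrac12-|y|\}\ge\frac1{8\sqrt K}.$$

Rescaling the example by $8D/9$ proves (a).

*Part (b).* Let $S=\sum_k\gamma_k$ and $x_0=D$. Take $Tx=\zeta x$, where $|\zeta|=1$ and $a=|1-\zeta|^2=\min\{1,1/(2S)\}$. Since $|1-\gamma+\gamma\zeta|^2=1-\gamma(1-\gamma)a$, every partial product of these squared moduli is at least $1-aS\ge\frac12$. Independence and Cauchy–Schwarz give

$$\mathbb E|x_K-Tx_K|^2\ge\frac a2\Big(D^2+\sigma^2\sum_k\frac{\gamma_k^2}{B_k}\Big)\ge\frac a2\Big(D^2+\frac{\sigma^2S^2}n\Big).$$

This is at least $D^2/2$ if $S\le\frac12$. Otherwise it is at least $\sigma D/(2\sqrt n)$, by AM–GM.

*Part (c).* For $Tx=e^{\mathrm i\theta}x$ and $x_0=D$, the output is $D\,p(e^{\mathrm i\theta})$. Here $p$ is a random polynomial of degree at most $K$ whose coefficients $p_j$ form a probability distribution. Let $\eta D$ be the largest root-mean-square residual over $\theta$. On $[-\pi,\pi]$ we have $|p(e^{\mathrm i\theta})|\le1$ and $|1-e^{\mathrm i\theta}|\ge2|\theta|/\pi$. Parseval's identity therefore gives

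$$\mathbb E\sum_jp_j^2\le\frac1\pi\int_0^\infty\min\left\{1,\frac{\pi^2\eta^2}{4\theta^2}\right\}d\theta=\eta. \tag{22}$$

It remains to bound $\sum_jp_j^2$ from below. By Cauchy–Schwarz it is at least $1/(K+1)$.

Suppose an integer-valued distribution has variance at most $m/4$, with $m\ge1$. By Chebyshev's inequality it puts mass at least $\frac34$ on at most $3\sqrt m$ integers. Its squared probabilities thus sum to at least $1/(6\sqrt m)$.

By induction on the number of synchronizations, $p$ is a convex combination of at most $2^Q$ products of factors $1-\gamma_k+\gamma_k\zeta$. Each product generates a sum of at most $K$ independent Bernoulli variables, whose variance is at most $K/4$. All coefficients are nonnegative, and the squared mixture weights sum to at least $2^{-Q}$. Hence $\sum_jp_j^2\ge2^{-Q}/(6\sqrt K)$.

For Lookahead with round lengths $\tau_l\le\tau$, the polynomial $p$ generates a sum of independent variables with values in $[0,\tau_l]$. Its variance is at most $\sum_l\tau_l^2/4\le\tau K/4$, so $\sum_jp_j^2\ge1/(6\sqrt{\tau K})$. Combining these bounds with (22) proves (c). ∎

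## 4. CONCLUSIONS

Scheduling the inner-loop length makes Lookahead an optimal accelerator for nonexpansive base optimizers. It gives a quadratic worst-case speed-up that neither learning-rate decay nor offline averaging achieves, and it interrupts the base optimizer only logarithmically often. The speed-up persists, up to logarithmic factors, under noise and in arbitrary norms.

The gain comes from damping oscillation, and the results do not improve the rate on general smooth non-convex losses, where SGD is already optimal. The constants of the random schedule are very large and we have not optimized them, so the results establish rates and do not prescribe a practical tuning. It remains open whether the logarithms in Theorem 3 are necessary, and whether a deterministic schedule can match Theorem 1.

## 5. REFERENCES

[1] M. R. Zhang, J. Lucas, G. Hinton, and J. Ba, "Lookahead optimizer: k steps forward, 1 step back," in *NeurIPS*, 2019.

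[2] J. Wang, V. Tantia, N. Ballas, and M. Rabbat, "Lookahead converges to stationary points of smooth non-convex functions," in *IEEE ICASSP*, 2020.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[4] T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, and M. Jaggi, "Taming GANs with Lookahead-minmax," in *ICLR*, 2021.

[5] E. K. Ryu and W. Yin, *Large-Scale Convex Optimization*, Cambridge University Press, 2022.

[6] T. Pethick, W. Xie, and V. Cevher, "Stable nonconvex-nonconcave training via linear interpolation," in *NeurIPS*, 2023.

[7] T. Jiang, T. Yang, Y. Chi, A. Cutkosky, D. Kallusky, A. Defazio, and L. Xiao, "Optimizers through the lens of fixed-point iterations," arXiv:2612.29715, 2026.

[8] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, 2014.

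[9] J. P. Contreras and R. Cominetti, "Optimal error bounds for non-expansive fixed-point iterations in normed spaces," *Math. Program.*, 2023.

[10] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *ICML*, 2022.

[11] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, 2017.

[12] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[13] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm," in *ICML*, 2021.

[14] R. I. Boţ and D.-K. Nguyen, "Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$," *SIAM J. Numer. Anal.*, 2023.

[15] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.*, 2024.

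[16] T. Yang, T. Jiang, Y. Chi, A. Cutkosky, and L. Xiao, "Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity," arXiv:2609.28543, 2026.

[17] T. Yoon and N. Loizou, "Dual-anchor acceleration is near-optimal for stochastic monotone root-finding," arXiv:2609.36033, 2026.

[18] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, 2023.

[19] J. Schu, "Iterative construction of fixed points of asymptotically nonexpansive mappings," *J. Math. Anal. Appl.*, 1991.

[20] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *C. R. Acad. Sci. Paris*, 1975.

[21] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971.

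[22] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *NeurIPS*, 2018.

[23] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *COLT*, 2019.

[24] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," in *COLT*, 2020.

[25] A. T. Plant, "The differentiability of nonlinear semigroups in uniformly convex spaces," *Israel J. Math.*, 1981.

[26] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston J. Math.*, 1978.
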